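# Faithfulness from the Algorithmic Independence of Conditionals: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Lemeire (2016, Theorem 12) states that a discrete Bayesian network is faithful if its conditionals are algorithmically independent, its parameters are complex, and three kinds of degenerate conditionals are absent. We give a short proof that uses neither the three exclusions nor the two postulates of the original. An independence not entailed by the graph makes one parameter a root of a linear or quadratic equation in the others, so that parameter can be left out of a description of the network. The original proof passes through a companion statement on product constraints (Theorem 10). We show that this statement is false. In its place we prove a corrected classification of the conditionals that can force an additional independence on their own.

**Keywords:** faithfulness, causality, independence of conditionals, Kolmogorov complexity

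## 1. Introduction

Faithfulness and the algorithmic Independence of Conditionals (IC) are two grounds for rejecting a causal graph. Faithfulness forbids every Conditional Independence (CI) that the graph does not entail. IC forbids the Conditional Probability Distributions (CPDs) to have a joint description shorter than their separate descriptions (Janzing and Schölkopf, 2010; Lemeire and Janzing, 2013).

The main result of Lemeire (2016), his Theorem 12, links the two. It derives faithfulness from IC, complexity of the parameters (COMPLEX), edge-minimality (MIN), and the absence of deterministic relations (INDET) and of proportional CPDs (NOpCPD). His proof is the only one we know. It introduces an auxiliary condition, Independence from Product Constraints (IPC), supported by two postulates. It then treats edges, conditioning variables and v-structures in three lemmas and combines them by a recursion over cutsets.

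Our proof rests on two older ideas. One is that a CI not entailed by the graph imposes a nonzero polynomial constraint (Meek, 1995, building on Geiger et al., 1990). We reprove this in full. The other is that a parameter computable from the others need not be stored. This underlies Theorem 3 of Lemeire and Janzing (2013), and Lemeire (2016, Theorem 13) applies it to polynomial constraints among different CPDs. We add that a suitable derivative of the constraint can always be solved for a parameter, and that the number of CPDs involved is irrelevant. No classification of constraints is then needed.

After the definitions, Section 3 constructs the constraint and Section 4 solves it. Section 5 gives the main theorem. Section 6, which the main theorem does not use, concerns IPC. We end with the practical scope of the results. The proofs are in the appendix.

## 2. Definitions

Fix a directed acyclic graph $G$ on variables $X_1,\dots,X_n$, each with a fixed finite domain of at least two values. A Bayesian network on $G$ has the distribution

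$$P(X_1,\dots,X_n)=\prod_j P(X_j\mid Parents(X_j)). \tag{1}$$

The parameter vector $\boldsymbol\lambda_j$ lists the entries of the $j$th conditional probability table, omitting for each parent configuration one entry, which normalization determines. This is the parameterization of Meek (1995) and Lemeire (2016, Section 4). Write $\boldsymbol\lambda=(\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_n)$. We label two values of each variable $0$ and $1$.

A path is *unblocked* by $\mathbf Z$ if its non-colliders lie outside $\mathbf Z$ and each collider has a descendant in $\mathbf Z$. Endpoints count as non-colliders, and a node counts as its own descendant. Nodes joined by such a path are *d-connected* given $\mathbf Z$. Disjoint sets with no such path between them are *d-separated*, and are then conditionally independent for every $\boldsymbol\lambda$ (Geiger et al., 1990). Any other CI is *non-Markovian*. The network is *faithful* if it has no non-Markovian CI.

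Let $K$ denote prefix Kolmogorov complexity. As in Lemeire's Assumption 1, the parameters are computable reals, and the complexity of a vector is the length of a shortest program that computes it to any requested precision. The symbol $\stackrel{+}{=}$ denotes equality up to an additive constant, and $\stackrel{+}{>}0$ means exceeding such constants.

**Definition 1 (IC)** *Let $\Delta(\boldsymbol\lambda)=\sum_jK(\boldsymbol\lambda_j)-K(\boldsymbol\lambda)$. IC holds if $\Delta(\boldsymbol\lambda)\stackrel{+}{=}0$.*

**Definition 2 (COMPLEX)** *For a parameter $\theta$ in $\boldsymbol\lambda_j$, let $\boldsymbol\rho$ be $\boldsymbol\lambda_j$ without $\theta$, and let $\boldsymbol\rho^*$ be a shortest description of $\boldsymbol\rho$. COMPLEX holds if $K(\theta\mid\boldsymbol\rho^*)\stackrel{+}{>}0$ for every parameter $\theta$.*

We use the chain rule

$$K(\theta\mid\boldsymbol\rho^*)\stackrel{+}{=}K(\boldsymbol\lambda_j)-K(\boldsymbol\rho). \tag{2}$$

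For finite objects, such as rational tables coded as strings, this is a classical theorem (Chaitin, 1975; see Janzing and Schölkopf, 2010). Lemeire's framework carries it over to parameter vectors, implicitly in his Theorem 4, and we keep that convention. A remark in the appendix isolates its role.

## 3. The constraint behind a non-Markovian independence

A *connecting tree* for $X,Y$ given $\mathbf Z$ consists of an unblocked path between $X$ and $Y$ and one *tail* for each collider. A tail is a directed path that starts at the collider and meets $\mathbf Z$ exactly in its last node. It may be a single node. The tails must be pairwise disjoint and meet the path only where they start.

The first lemma is due to Geiger et al. (1990); see Meek (1995, Lemma 9).

**Lemma 3** *If $X$ and $Y$ are d-connected given $\mathbf Z$, they have a connecting tree.*

Write $p_{xy}=P(X=x,Y=y,\mathbf Z=\mathbf 0)$. The independence $X\perp\!\!\!\perp Y\mid\mathbf Z$ implies the vanishing of

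$$f=p_{00}\,p_{11}-p_{01}\,p_{10}. \tag{3}$$

**Lemma 4** *The function $f$ is an integer polynomial in $\boldsymbol\lambda$ of degree at most two in each parameter. If $X$ and $Y$ are d-connected given $\mathbf Z$, it is not the zero polynomial.*

Meek (1995) argues non-triviality by weak transitivity, a step that later needed repair (see Boeken et al., 2026, footnote 5). We use the familiar device of fair coins and sums modulo two.

## 4. Solving the constraint for one parameter

An equation need not determine a given parameter, because its coefficients may all vanish at the point in question. Passing to a derivative removes this difficulty.

**Lemma 5** *Let $f$ be a nonzero polynomial of degree at most two in each variable, with $f(\boldsymbol\lambda)=0$. There are a coordinate $\theta$ and an iterated partial derivative $g=\alpha\theta^2+\beta\theta+\gamma$ of $f$, possibly $f$ itself, such that at $\boldsymbol\lambda$*

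$$\theta=-\frac{\gamma}{\beta}\qquad\text{or}\qquad\theta=\frac{-\beta\pm\sqrt{\beta^2-4\alpha\gamma}}{2\alpha}, \tag{4}$$

*with a nonzero denominator. Here $\alpha,\beta,\gamma$ are polynomials in the other coordinates.*

## 5. The IC condition and faithfulness

**Theorem 6** *There is a constant $c$, depending only on $G$, the domains and the universal machine, with the following property. Every unfaithful $\boldsymbol\lambda$ has a parameter $\theta$, in some $\boldsymbol\lambda_j$ with remaining parameters $\boldsymbol\rho$, such that*

$$K(\boldsymbol\lambda_j)-K(\boldsymbol\rho)\le\Delta(\boldsymbol\lambda)+c. \tag{5}$$

*Consequently, IC and COMPLEX imply faithfulness: for all disjoint $\mathbf X,\mathbf Y,\mathbf Z$, we have $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$ if and only if $\mathbf Z$ d-separates $\mathbf X$ from $\mathbf Y$.*

This contains Lemeire's Theorem 12 and shows that its hypotheses MIN, INDET and NOpCPD can be dropped. Zero probabilities are allowed.

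## 6. The IPC condition and faithfulness

Lemeire's Theorem 10 asserts that faithfulness also follows from these four conditions:

- **MIN:** no edge can be deleted while retaining the factorization.
- **INDET:** no variable is a function of the others.
- **NOpCPD:** no node $Z$ has a binary parent $Y$ and further parents $\mathbf X$ with $P(z\mid Y=1,\mathbf x)/P(z\mid Y=0,\mathbf x)$ depending only on $z$.
- **IPC:** for each CI of the network, $\boldsymbol\lambda$ lies in an undecomposable piece of the solution set of that CI which is a product of constraints on individual CPDs.

The pieces are defined there through a postulated, unspecified complexity measure. We take them to be the irreducible algebraic components. The first example below does not depend on this choice. It needs only that IPC admits a CI caused by one CPD alone, as Lemeire states in his Section 7.

**Example A.** In $X\to Z\leftarrow Y$, let $X$ and $Y$ be uniform on $\{0,1,2\}$. Let $Z=(Z_1,Z_2)$ take nine values, with

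$$P(z_1,z_2\mid x,y)=h(z_1\mid x)\,h(z_2\mid y),$$

where $h(u\mid x)$ is $1/2$ for $u=x$ and $1/4$ otherwise. Then $X\perp\!\!\!\perp Y\mid Z$.

**Example B.** Take binary variables $X\to M\to Y$ and a binary parent $W$ of all three. Let the CPD of $M$ ignore $X$ when $W=0$, and let the CPD of $Y$ ignore $M$ when $W=1$. Choose the parameters generically subject to these two conditions. Then $X\perp\!\!\!\perp Y\mid W$. The mechanism is context-specific independence (Boutilier et al., 1996).

**Proposition 7** *Both examples satisfy IPC, MIN, INDET and NOpCPD, and neither is faithful.*

So Theorem 10 cannot be proved as stated. Lemeire also summarizes it as a claim about single CPDs: only three kinds produce a non-Markovian CI. This claim becomes true when the third kind is enlarged.

**Definition 8** *Let $q$ be the CPD of a node $V$. It* forces *a CI if that CI holds for all choices of the other CPDs. With $\mathbf w$ ranging over the values of the remaining parents, call $q$*

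1. redundant *if, for some parent $A$, $q(v\mid a,\mathbf w)$ never depends on $a$;*
2. deterministic *if, on the configurations where $q>0$, one variable among $V$ and its parents is a function of the others;*
3. separable *if, for two distinct parents $A,B$, every matrix $\big(q(v\mid a,b,\mathbf w)\big)_{a,b}$ has rank at most one.*

A redundant CPD violates MIN, and a deterministic one violates INDET. Separable CPDs include the proportional ones and the CPD of $Z$ in Example A. Separability corresponds to zero product synergy in the sense of Wellman and Henrion (1993).

**Theorem 9** *A CPD that forces a non-Markovian CI is redundant, deterministic or separable. Conversely, every such CPD forces a non-Markovian CI in some graph.*

Example B has no CPD of these three kinds. The classification therefore does not extend from single CPDs to product constraints.

## 7. Practical scope

The bound (5) relies on the parameters being table entries. Suppose that we instead parameterize Example A by the two marginals and two freely chosen channels, reading each parameter from its own $\ell$-bit block of an incompressible string. Then $\Delta=O(\log\ell)$ and the left side of (5) is $\ell-O(\log\ell)$ for every parameter, yet the network is unfaithful. A structured family of CPDs must therefore be checked separately for the independencies that its structure creates.

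## 8. Conclusions

IC and COMPLEX together say that no parameter can be omitted from the description of a network. Every non-Markovian CI allows one to be omitted, and Lemeire's main theorem follows. The corresponding assertion for IPC is false, while the classification of single CPDs holds once proportionality is replaced by separability.

## Appendix A. Proofs

### A.1 The main theorem

**Proof of Lemma 3.** Choose an unblocked path with the fewest colliders. Give each collider a shortest directed path to $\mathbf Z$ as its tail.

Suppose the tail of a collider $C$ meets the path again, first at $W$. Replace the section between $C$ and $W$ by this piece of the tail. The nodes of the piece before $W$ are non-colliders outside $\mathbf Z$. If $W$ is now a collider, it has a descendant in $\mathbf Z$. Otherwise it was already a non-collider. So the new path is unblocked.

It has lost the collider $C$ and can have gained only $W$. If it gained $W$, the old section left $W$ by an outgoing edge. By acyclicity that section was not directed all the way to $C$, so it contained a second collider, which is also lost. Either way, minimality is contradicted.

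Now suppose the tails of two colliders $C,C'$ meet. Let $W$ be the first node on the tail of $C$ that lies on the other tail. By the above, $W$ is off the path. Replacing the section between $C$ and $C'$ by $C\to\cdots\to W\leftarrow\cdots\leftarrow C'$ gives an unblocked path with fewer colliders, again a contradiction. ∎

**Proof of Lemma 4.** By (1), each $p_{xy}$ is a sum of products with one factor from each table. Each factor is a parameter of that table or one minus a sum of them. So $p_{xy}$ is an integer polynomial of degree at most one in each parameter, which gives the first claim.

For the second, take a connecting tree and define its *parity network*. Tree nodes without an incoming tree edge are independent fair bits. Every other tree node is the sum modulo two of its parents in the tree. Nodes outside the tree equal $0$.

Deleting the colliders cuts the path into $m\ge1$ segments. Each segment contains exactly one fair bit, which all its nodes copy. Each tail carries the sum of the bits of the two adjacent segments. Hence $\mathbf Z=\mathbf 0$ exactly when all $m$ bits agree. Thus $p_{00}=p_{11}=2^{-m}$ and $p_{01}=p_{10}=0$, so $f=4^{-m}\ne0$ for this network. ∎

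**Proof of Lemma 5.** Consider the iterated partial derivatives of $f$ that are nonzero polynomials and vanish at $\boldsymbol\lambda$. One of them is $f$. Choose one, $g$, of least total degree. It is not constant, so it involves some coordinate $\theta$. Write $g=\alpha\theta^2+\beta\theta+\gamma$.

If $\alpha$ is a nonzero polynomial, then $\partial_\theta^2g=2\alpha$ does not vanish at $\boldsymbol\lambda$, by minimality. Otherwise $\partial_\theta g=\beta$ is a nonzero polynomial, and it does not vanish at $\boldsymbol\lambda$ for the same reason. Solving $g(\boldsymbol\lambda)=0$ gives (4). ∎

**Proof of Theorem 6.** Suppose $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$ holds and is non-Markovian. Some $X\in\mathbf X$ and $Y\in\mathbf Y$ are d-connected given $\mathbf Z$, and $X\perp\!\!\!\perp Y\mid\mathbf Z$. By Lemmas 4 and 5, some parameter $\theta$, say in $\boldsymbol\lambda_j$, is obtained from the other parameters by a formula (4).

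For fixed $G$ and domains there are finitely many such formulas, counting the choice of sign. Each is computable from its arguments, since it uses only arithmetic, division by a nonzero number and the square root of a nonnegative number. So we can describe $\boldsymbol\lambda$ by naming the formula and concatenating shortest programs for $\boldsymbol\rho$ and for the other CPDs:

$$K(\boldsymbol\lambda)\le K(\boldsymbol\rho)+\sum_{k\ne j}K(\boldsymbol\lambda_k)+c.$$

This is (5). Under IC, (5) and (2) give $K(\theta\mid\boldsymbol\rho^*)\stackrel{+}{=}0$, contradicting COMPLEX. ∎

**Remark.** Inequality (5) holds for all computable real parameters and does not use (2). Its proof also applies to rational tables coded as strings, where (4) is evaluated exactly and (2) is a theorem.

For arbitrary computable reals we do not prove (2) for one exactly shortest program $\boldsymbol\rho^*$. It is not needed if "shortest" in Definition 2 carries the same additive tolerance as IC. Indeed, take a shortest program for $\boldsymbol\lambda_j$ and add the instruction to omit $\theta$. By (5), this describes $\boldsymbol\rho$ within $\Delta(\boldsymbol\lambda)+O(1)$ bits of the minimum, and $\theta$ can be recovered from it with $O(1)$ further bits.

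### A.2 The results on product constraints

**Proof of Proposition 7.** Suppose each equation defining a CI is a product of factors that involve one CPD each. Choosing a vanishing factor in every equation expresses the solution set as a finite union of products of algebraic sets. Its irreducible components are then products, so this CI meets the requirement of IPC. Markovian CIs meet it trivially.

*Example A.* The distribution is positive, which gives INDET. No variable is binary, which gives NOpCPD. Each parent is dependent on $Z$, with or without conditioning on the other parent. So MIN holds, and $X\perp\!\!\!\perp Y\mid Z$ is the only possible non-Markovian CI. Its equations are

$$P(x)P(x')P(y)P(y')\,\big[P(z\mid x,y)P(z\mid x',y')-P(z\mid x,y')P(z\mid x',y)\big]=0.$$

They hold in the example, and they factor as required for IPC.

*Example B.* Put

$$a_w=P(M{=}1\mid X{=}1,w)-P(M{=}1\mid X{=}0,w),$$
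$$b_w=P(Y{=}1\mid M{=}1,w)-P(Y{=}1\mid M{=}0,w).$$

The non-Markovian CI $X\perp\!\!\!\perp Y\mid W$ has the equations

$$P(w)^2\,P(X{=}0\mid w)\,P(X{=}1\mid w)\,a_w\,b_w=0\qquad(w=0,1).$$

They factor as required and hold throughout our family $a_0=b_1=0$.

For each of the five edges, the family has a member in which the two endpoints are the same fair bit and the other variables are constant. Use $W\equiv1$ for $X\to M$ and $W\equiv0$ for $M\to Y$. It also has a member with $X=Y=W$ a fair bit and $M$ constant. Hence each pairwise CI other than $X\perp\!\!\!\perp Y\mid W$ and the Markovian $X\perp\!\!\!\perp Y\mid M,W$ imposes a nonzero polynomial on the family.

A generic member satisfies none of these other CIs. It has no CI between larger sets either, since that would imply one of them. So IPC and MIN hold, and positivity gives INDET. Finally, the matrices $\big(P(M{=}1\mid x,w)\big)$ and $\big(P(Y{=}1\mid m,w)\big)$ each have one nonzero constant column and one nonconstant column. They have rank two, so neither CPD is separable, and NOpCPD holds. ∎

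**Proof of Theorem 9.** Let the CPD $q$ of $V$ be of none of the three kinds, and let $X,Y$ be d-connected given $\mathbf Z$. It suffices to choose the other CPDs so that $X\perp\!\!\!\perp Y\mid\mathbf Z$ fails.

Take a connecting tree $T$ of least *cost*, the cost being the number of its edges that do not point into $V$. If $V\notin T\cup\mathbf Z$, the parity network works whatever $q$ is. So assume $V\in T\cup\mathbf Z$. Call a parent of $V$ in $G$ *live* if it is a non-collider of the path or precedes $V$ on a tail.

(1) *If $V\in T$, its live parents are exactly its parents in $T$. If $V\notin T$, it has at most one live parent.*

Parents in $T$ are clearly live. Suppose $V\in T$ and $A$ is live, but $A\to V$ is not in $T$. There are three cases. In each we also discard the unused parts of tails.

- If $A$ precedes $V$ on a tail, shorten the tail by the edge $A\to V$.
- If $A$ is a non-collider and $V$ lies on the tail of a collider $C\ne V$, replace the section of the path between $A$ and $C$ by $A\to V\leftarrow\cdots\leftarrow C$. The rest of the tail serves $V$.
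- If $A$ is a non-collider and $V$ is on the path, replace the section between them by $A\to V$. If this turns $V$ into a collider, the old section left $V$ by an outgoing edge. By acyclicity it reaches a collider before $A$. The directed piece up to the first such collider, followed by that collider's tail, is a tail for $V$.

If instead $V\in\mathbf Z\setminus T$ has two live parents $A,B$, replace the section between them by $A\to V\leftarrow B$. Each of these four changes yields a connecting tree, adds only edges into $V$, and deletes an edge at $A$ that does not point into $V$. The cost drops, a contradiction.

(2) *A choice of the other CPDs makes $X$ and $Y$ dependent.*

Use the parity network of $T$, but keep $q$ at $V$. The children of $V$ in $T$ read the bit $\mathbf 1[V\ne0]$. If $V$ is $X$ or $Y$, use this bit in (3) as well; independence would still imply $f=0$.

On the event $\mathbf Z=\mathbf 0$, every parent of $V$ that is not live equals $0$. It is either outside $T$, or is copied down a tail to $\mathbf Z$ without passing through $V$. Write $q_\emptyset$, $q_s$ or $q_{st}$ for the probability of $V=0$ when its zero, one or two live parents have the indicated values and its other parents are $0$.

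On this event, every collider whose tail avoids $V$ makes the bits of its two neighbours equal. So the bits $x,y$ of $X,Y$ determine all bits on the tree. Up to a common positive factor from the fair bits, and up to exchanging $X$ and $Y$, we obtain:

| Position of $V$ | $(p_{00},p_{01},p_{10},p_{11})$ | Determinant |
|---|---|---|
| non-collider, no live parent | $(q_\emptyset,0,0,1-q_\emptyset)$ | $q_\emptyset(1-q_\emptyset)$ |
| non-collider, one live parent | $(q_0,1-q_0,q_1,1-q_1)$ | $q_0-q_1$ |
| collider | $(q_{00},q_{01},q_{10},q_{11})$ | $q_{00}q_{11}-q_{01}q_{10}$ |
| on a tail, below the collider | $(q_0,q_1,q_1,q_0)$ | $q_0^2-q_1^2$ |
| in $\mathbf Z\setminus T$, one live parent | $(q_0,0,0,q_1)$ | $q_0q_1$ |
| in $\mathbf Z\setminus T$, no live parent | $(q_\emptyset,0,0,q_\emptyset)$ | $q_\emptyset^2$ |

We are free to choose which values of each variable are labelled $0$ and $1$. Some choice makes the determinant nonzero: in rows 1 and 5 because $q$ is not deterministic, in rows 2 and 4 because it is not redundant, in row 3 because it is not separable, and in row 6 because it has a positive entry. This proves the first statement.

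(3) For the converse, take the graph consisting of $V$ and its parents, with no edges among the parents. A redundant $q$ forces $V\perp\!\!\!\perp A\mid\mathbf W$, and a separable $q$ forces $A\perp\!\!\!\perp B\mid V,\mathbf W$. If $q$ makes a variable $U$ a function of the set $\mathbf F$ of the others, add a new child $D$ of $U$. Then $q$ forces $U\perp\!\!\!\perp D\mid\mathbf F$. All three CIs are non-Markovian. ∎

## References

P. Boeken, P. Forré, and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, version of 2026.

C. Boutilier, N. Friedman, M. Goldszmidt, and D. Koller. Context-specific independence in Bayesian networks. In *Proceedings of UAI*, 1996.

G. Chaitin. A theory of program size formally identical to information theory. *Journal of the ACM*, 22:329–340, 1975.

D. Geiger, T. Verma, and J. Pearl. Identifying independence in Bayesian networks. *Networks*, 20:507–534, 1990.

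D. Janzing and B. Schölkopf. Causal inference using the algorithmic Markov condition. *IEEE Transactions on Information Theory*, 56(10):5168–5194, 2010.

J. Lemeire. Conditional independencies under the algorithmic independence of conditionals. *Journal of Machine Learning Research*, 17(151):1–20, 2016.

J. Lemeire and D. Janzing. Replacing causal faithfulness with algorithmic independence of conditionals. *Minds and Machines*, 23(2):227–249, 2013.

C. Meek. Strong completeness and faithfulness in Bayesian networks. In *Proceedings of UAI*, pages 411–418, 1995.

M. P. Wellman and M. Henrion. Explaining "explaining away". *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15(3):287–292, 1993.
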